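# Minimum Mahler Measure Identification in the Presence of Outliers and Colored Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify a linear system with deterministic, persistently exciting regressors from $n$ measurements, of which at most a known number $k$ are arbitrary outliers. The noise is a bounded i.i.d. sequence passed through an FIR filter of unknown order and coefficients. The zeros of the filter may lie anywhere, including on the unit circle. We show that minimizing the Mahler measure of a candidate filter gives a strongly consistent estimate when $k=o(n)$. If the driving noise has a density bounded away from zero near both ends of its support, the error is $O((k+\log n)/n)$. The error of Bai's estimator can be as large as $(k/n)^{1/s}$ for a filter with $s$ nonzero taps. For uniform driving noise, bounded regressors and a filter without zeros on the unit circle, our error at confidence $1-\delta$ is $O((k+\log(1/\delta))/n)$ once this ratio is small. That order is optimal even among estimators that know the filter.

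**Key words:** System identification, Outliers, Bounded noise, Mahler measure, Minimax rate

## 1. Introduction

When the noise is bounded, measurements taken near the noise bounds carry much information, and estimates that use them can converge faster than least squares. The same estimates are easily ruined by outliers. Bai [2], following Bai, Cho, Tempo and Ye [4], proposed to minimize the noise bound while allowing $k$ of the $n$ constraints to be violated. In statistics this is known as least quantile of squares [18]. The main result of [2], its Theorem 5.1, asserts almost sure convergence for bounded noise generated by an unknown FIR filter that need not be minimum phase. It gives no rate.

Rates are well understood for independent noise without outliers. The size of the membership set was studied in [1, 3]. Yi and Neykov [21] proved finite sample bounds of order $1/n$ for the Chebyshev estimator under uniform noise, complementing an earlier limit theorem of Knight. Corresponding upper and lower bounds for state space models are in [15, 22]. With outliers, a rate of this type was obtained in [5] for a location-scale model with independent uniform errors.

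Less is known when the noise is filtered. Feigin, Kratz and Resnick [10] obtained fast rates for moving averages of order one with positive innovations. Gassiat and Gautherat [11] treated discrete inputs, with a speed governed by the $\ell_1$ tail of the inverse filter. Peak value, range and volume criteria are established tools for blind equalization and separation of bounded signals [14, 19, 20]. The Mahler measure appears as the Jacobian factor in the likelihood of a non-minimum phase moving average [16]. Our criterion combines these last two ideas with the deletion of constraints in [2].

The contribution of this paper is a finite sample rate for the whole noise model of [2]. Suppose that the driving noise falls within $\rho$ of each end of its support with probability at least $c\rho^\beta$, and that $k=o(n)$. We estimate the system parameters, and the filter up to sign, with almost sure error

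$$O\Big(\big((k+\log n)/n\big)^{1/\beta}\Big).$$

The exponent does not depend on the filter. We need no bound on the filter order or on the regressors, and the filter need not have a stable inverse. If the regressors are bounded and the filter has no zeros on the unit circle, the logarithm can be dropped at any fixed confidence level. In that case we prove a matching lower bound for a class of laws with $\beta\le1$ that includes the uniform and truncated Gaussian laws. To our knowledge, a rate of order $(\log n)/n$ for an arbitrary unknown FIR filter is new even for $k=0$.

Section 2 shows the limitations of the estimator of [2], including the failure of its convergence claim for $k$ proportional to $n$. Section 3 gives the model and the new criterion, and Section 4 gives the algorithm. Upper and lower bounds are proved in Section 5. Section 6 lists what remains open.

## 2. A motivating example and problem statement

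The estimator of [2] solves

$$\min_{\vartheta}\ \min_{|I|=n-k}\ \max_{i\in I}|y_i-\phi_i^T\vartheta|. \tag{2.1}$$

Write $\hat\epsilon$ for the optimal value. Consider the system

$$y_i=(-1)^i\theta_1+\theta_2+v_i+b_i,\qquad v_i=\sum_{j=0}^d\alpha_j\eta_{i-j}, \tag{2.2}$$

where the $\eta_i$ are i.i.d. and the $b_i$ are outliers.

**PROPOSITION 2.1.** *Let $\eta_i$ be uniform on $[-1,1]$, let $s\ge1$ of the $\alpha_j$ be nonzero, and let $k\to\infty$ with $k=o(n)$. There are $c>0$ and a noise dependent choice of $k$ outliers such that, with probability tending to one, every solution of (2.1) has $|\vartheta_1-\theta_1|\ge c(k/n)^{1/s}$.*

*Proof.* Put $\epsilon=\sum|\alpha_j|$ and $w_i=(-1)^iv_i$. For small $\tau$, the events $w_i>\epsilon-\tau$ and $w_i<-\epsilon+\tau$ each cut a simplex from an $s$-dimensional cube, and so have probability $c_\alpha\tau^s$. Choose $\tau$ with $nc_\alpha\tau^s=k/2$.

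A count of such events has variance at most $2d+1$ times its mean. Hence, with probability tending to one, at most $k$ indices have $w_i>\epsilon-\tau$, while some even index $i'$ and some odd index $i''$ have $w_{i'},w_{i''}<-\epsilon+\tau/4$. Set $b_i=5\epsilon$ at exactly $k$ indices, including all those with $w_i>\epsilon-\tau$ and excluding $i',i''$.

With $\Delta=\vartheta-\theta$, the residual of a clean sample, multiplied by $(-1)^i$, is $w_i-\Delta_1-(-1)^i\Delta_2$. The choice $\Delta=(-\tau/2,0)$ shows that $\hat\epsilon\le\epsilon-\tau/2$. An optimal $I$ contains clean samples of both parities, and its outputs of equal parity differ by at most $2\epsilon$. Thus $I$ contains no outlier, and so it contains $i'$ and $i''$. Adding their constraints gives

$$w_{i'}+w_{i''}-2\Delta_1\ge-2\epsilon+\tau,$$

whence $\Delta_1<-\tau/4$. ∎

Theorem 5.1 of [2] also permits $k$ to be a small fixed fraction of $n$. In that range it is false, even without outliers. In (2.2) take $v_i=\eta_i$ with density $(1+x)/2$ on $[-1,1]$, $b_i=0$, and $k=\lfloor\xi n\rfloor$ with $0<\xi<1$. The interval $[-1+2\sqrt\xi,1]$ has probability $1-\xi$, so $\limsup\hat\epsilon\le1-\sqrt\xi$ almost surely. But $|\eta_i|$ is uniform on $[0,1]$. Convergence of the estimate to $(\theta_1,\theta_2)$ would therefore force $\hat\epsilon\to1-\xi>1-\sqrt\xi$.

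The slow rate in Proposition 2.1 has a simple cause. A value $v_i$ is near its bound only if $s$ driving variables are extreme at once. Our problem is to make use of individual extreme values of $\eta_i$, although they are hidden behind an unknown and possibly noninvertible filter.

## 3. System description

We study

$$y_i=\phi_i^T\theta+\sum_{j=0}^d\alpha_j\eta_{i-j}+b_i,\qquad i=1,\dots,n. \tag{3.1}$$

The regressor $\phi_i=(\bar\phi_i^T,1)^T\in\mathbb R^{m+1}$, with $m\ge1$, is deterministic and known. At most $k$ of the $b_i$ are nonzero, and $k$ is known. The positions and values of the outliers may depend on the entire noise sequence. We call $y_i^0=y_i-b_i$ the clean data.

The filter satisfies $\alpha_0\alpha_d\ne0$. The $\eta_i$ are i.i.d. with a law $F$ on $[-1,1]$ such that

$$p(\rho):=\min\{F([-1,-1+\rho]),\,F([1-\rho,1])\}>0\quad\text{for all }\rho>0. \tag{3.2}$$

None of $\theta,d,\alpha,F$ is known. This is the augmented system (3.6) of [2], with the driving noise rescaled, its offset placed in $\theta_{m+1}$, and leading and trailing zero taps removed. Define

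$$Q(x)=\inf\{\rho\ge0:p(\rho)\ge x\},\qquad 0<x\le1 .$$

Right continuity gives $p(Q(x))\ge x$, and (3.2) gives $Q(x)\to0$ as $x\to0$.

We identify a sequence $(a_j)$ with $a(z)=\sum a_jz^j$, so that products are convolutions. Norms and inner products refer to coefficients, and $\|\cdot\|$ is the Euclidean norm.

**DEFINITION 3.1.** A pair $(\vartheta,a)$, with $a$ a real polynomial, *fits* the data $y$ on an interval $W\subset\{1,\dots,n\}$ *at level* $\sigma$ if some sequence $e$ with $\|e\|_\infty\le\sigma$ satisfies $y_i-\phi_i^T\vartheta=(ae)_i$ for all $i\in W$. The level is $1$ unless stated otherwise.

The Mahler measure of $a$ is

$$M(a)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|a(e^{\mathrm i\omega})|\,d\omega\Big),\qquad M(0)=0 .$$

For a given order $d'$, we propose the problem

$$\begin{aligned}&\text{minimize } M(a)\ \text{ over }\ \vartheta\in\mathbb R^{m+1},\ \deg a\le d',\ J\subset\{1,\dots,n\},\ |J|\le k,\\&\text{such that }(\vartheta,a)\text{ fits }y\text{ on every interval disjoint from }J.\end{aligned} \tag{3.3}$$

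For $d'=0$ this is (2.1).

Every polynomial of degree at most $d'$ can be written as $c\prod_{j=1}^{d'}(s_j-t_jz)$ with complex numbers satisfying $\max(|s_j|,|t_j|)=1$. By Jensen's formula, $M(a)=|c|$. Hence the sublevel sets of $M$ are compact, and $\{(a,\nu):M(a)\le\nu\}$ is semialgebraic.

For each $J$, the feasible $a$ in (3.3) form a nonempty closed set. Indeed, the sequences $e$ range over a compact set, and the regression term ranges over a linear subspace. The minimum in (3.3) is therefore attained.

## 4. Algorithm and complexity analysis

Fix a confidence parameter $0<\delta\le1/5$ and put

$$\kappa=\frac{k+\log(n/\delta)}n,\qquad \kappa_*=\frac{k+\log(1/\delta)}n .$$

### 4.1. ALGORITHM FOR A FILTER OF UNKNOWN ORDER

*Step 1.* Minimize $\sum_{i\in I}(y_i-\phi_i^T\vartheta)^2$ over $\vartheta$ and $|I|=n-k$ (least trimmed squares [18]). Let $r_i$ be the resulting residual for $i\in I$, and let $r_i=0$ otherwise.

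*Step 2.* Compute $\hat\Gamma_j=n^{-1}\sum_{i=1}^{n-j}r_ir_{i+j}$ for $0\le j<n$. Let $\hat d$ be the largest $j$ with $|\hat\Gamma_j|>\kappa^{1/4}$, or $0$ if there is none.

*Step 3.* Return any solution $(\hat\theta,\hat a)$ of (3.3) with $d'=\hat d$.

The following lemma is used for both complexity and convergence.

**LEMMA 4.1.** *Fix $m$ and $d'$. There is a constant $C$ such that, for any data with $n\ge2$, the signs of at most $n^C$ polynomials of degree at most $n$ in $(\vartheta,a_0,\dots,a_{d'})$ determine the family of intervals on which $(\vartheta,a)$ fits. At most $n^C$ different families occur.*

*Proof.* On an interval of length $\ell$, fitting means that the residual vector $r$ lies in the zonotope $\sum_j[-1,1]t_j$. Here $t_1,\dots,t_{\ell+d'}\in\mathbb R^\ell$ are the columns of the convolution matrix of $a$. For $a=0$ the condition is $r=0$.

For $a\neq0$ the matrix has rank $\ell$, and every facet of the zonotope is parallel to $\ell-1$ independent columns. Membership is then equivalent to

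$$|\det(t_G,r)|\le\sum_{j\notin G}|\det(t_G,t_j)|\quad\text{for all sets }G\text{ of }\ell-1\text{ columns}.$$

There are $\binom{\ell+d'}{d'+1}$ such conditions. Each is decided by the signs of the $2^{d'+1}$ polynomials $\det(t_G,r)+\sum_{j\notin G}\pm\det(t_G,t_j)$. There are at most $n^2$ intervals, which proves the first claim.

The second follows from Warren's bound: $P\ge N$ polynomials of degree at most $n$ in $N$ variables have at most $(50nP/N)^N$ sign patterns [17, Section 6.2]. ∎

**THEOREM 4.1.** *For fixed $m$ and $\hat d$ and rational data, the problems in Steps 1 and 3 can be solved exactly in polynomial time.*

*Proof.* In Step 1, the ordering of the absolute residuals is constant on each cell of an arrangement of $O(n^2)$ hyperplanes in $\mathbb R^{m+1}$. Only polynomially many sets $I$ need be tried.

For Step 3, form a cylindrical algebraic decomposition in the variables $(\nu,\vartheta,a)$, adapted to the polynomials of Lemma 4.1 and to $\{M(a)\le\nu\}$. With a fixed number of variables, this takes polynomial time and yields a sample point in each cell [9].

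A pair is feasible exactly when at most $k$ points suffice to meet all the intervals on which it does not fit. This property is constant on each cell and is decided by a greedy scan. Among the feasible sample points with $M(a)\le\nu$, one with least $\nu$ is optimal, because the minimum is attained and the decomposition is cylindrical over $\nu$. ∎

## 5. Convergence results

Let $\mathcal A$ be the compact set of real polynomials $a$ with $\deg a\le d$ and $M(a)\le M(\alpha)$. The pair $(\theta,\alpha)$ is feasible in (3.3) for $d'=d$. Hence $\hat a\in\mathcal A$ whenever $\hat d=d$. Since $a$ and $-a$ fit the same data, we measure the error by

$$D(\vartheta,a)=\|\vartheta-\theta\|+\min\{\|a-\alpha\|,\|a+\alpha\|\}.$$

We begin with two deterministic lemmas. The first handles filters far from $\pm\alpha$. Its last step is the argument for smooth functions associated with the Beurling–Helson theorem [6].

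**LEMMA 5.1.** *If $a\in\mathcal A$ and $a\ne\pm\alpha$, then $\|ua\|_1<\|u\alpha\|_1$ for some real polynomial $u$.*

*Proof.* Suppose that $\|u\alpha\|_1\le\|ua\|_1$ for all real polynomials $u$. Applying this to the coefficientwise real part of $e^{\mathrm i\omega}u$ and averaging over $\omega$ extends it to complex polynomials. Shifts and limits extend it to all $u\in\ell_1(\mathbb Z)$.

For $|z_0|=1$, take $u=\sum_{0\le l<N}(z/z_0)^l$, divide by $N$ and let $N\to\infty$. This gives $|\alpha(z_0)|\le|a(z_0)|$. Since $M(a)\le M(\alpha)$, we have $|a|=|\alpha|$ on the unit circle. Thus the rational function $g=\alpha/a$ is analytic near the circle, and $g(e^{\mathrm i\omega})=e^{\mathrm i\varphi(\omega)}$ with $\varphi$ real analytic.

Taking $u=g^j$ gives $\|g^{j+1}a\|_1\le\|g^ja\|_1$. Parseval's identity gives $\|g^ja\|=\|a\|$. Therefore

$$\|g^ja\|_\infty\ge\|a\|^2/\|a\|_1>0\quad\text{for all }j\ge0. \tag{5.1}$$

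The $l$th coefficient of $g^ja$ is

$$\frac1{2\pi}\int_0^{2\pi}a(e^{\mathrm i\omega})e^{\mathrm i(j\varphi(\omega)-l\omega)}\,d\omega .$$

If $\varphi''\not\equiv0$, it has finitely many zeros in $[0,2\pi]$. Outside any fixed neighborhood of them, van der Corput's second derivative test bounds the integral by $O(j^{-1/2})$, uniformly in $l$. The neighborhood can be arbitrarily small, so $\|g^ja\|_\infty\to0$, contrary to (5.1).

Hence $\varphi$ is affine and $g=\pm z^l$ for an integer $l$. As $\alpha_0\alpha_d\ne0$ and $a$ is a polynomial of degree at most $d$, we get $l=0$ and $a=\pm\alpha$. ∎

The second lemma handles filters near $\alpha$. It takes the place of the inverse filter, which is not summable when $\alpha$ vanishes on the unit circle.

**LEMMA 5.2.** *For every $\gamma>0$ there are $t_0\in(0,\|\alpha\|)$ and an integer $R\ge d$ with the following property. Let $a\in\mathcal A$ with $\|a-\alpha\|\le t_0$, and let $q\in\ell_2(\mathbb Z)$ be real with $(aq)_j=(\alpha-a)_j$ for $|j|\le R$. Then $q_0\ge-\gamma\|q\|$.*

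*Proof.* Otherwise there are $a^\nu\to\alpha$ in $\mathcal A$, $R_\nu\to\infty$ and corresponding $q^\nu$ with $q^\nu_0<-\gamma s_\nu$, where $s_\nu=\|q^\nu\|>0$. The equations give $\|\alpha-a^\nu\|\le\|a^\nu\|_1s_\nu$. Along a subsequence, $(\alpha-a^\nu)/s_\nu$ tends to a polynomial $g$, and $q^\nu/s_\nu$ tends coordinatewise to some $q\in\ell_2$. Then

$$\alpha q=g,\qquad q_0\le-\gamma .$$

Thus $g/\alpha$ is square integrable on the unit circle, and so has no poles there. Choose $0<r<1$ such that $\alpha$ has no zeros in $r\le|z|<1$. Let $\mathrm{av}_r$ denote the average over $|z|=r$. By Cauchy's theorem,

$$q_0=\mathrm{av}_1(g/\alpha)=\mathrm{av}_r(g/\alpha).$$

Let $h$ be the number of zeros of $\alpha$ in $|z|<r$. By Rouché's theorem, $a^\nu$ also has $h$ zeros there for large $\nu$. Jensen's formula gives

$$\mathrm{av}_r\log|a^\nu|\le\log M(a^\nu)+h\log r\le\log M(\alpha)+h\log r=\mathrm{av}_r\log|\alpha| .$$

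Expand $\log|1-(\alpha-a^\nu)/\alpha|$ on $|z|=r$. The average of $(\alpha-a^\nu)/\alpha$ is real, so

$$\mathrm{av}_r\frac{\alpha-a^\nu}{\alpha}\ge-O(\|\alpha-a^\nu\|^2).$$

Dividing by $s_\nu$ and passing to the limit gives $q_0\ge0$, a contradiction. ∎

From now on we impose the excitation condition of [2].

**ASSUMPTION 5.1.** *There are $\lambda>0$ and an integer $l_0\ge1$ such that $l_0^{-1}\sum_{i=i_0+1}^{i_0+l_0}\phi_i\phi_i^T\ge\lambda^2I$ for all $i_0\ge0$.*

Constants below are positive. They may depend on $m,\alpha,F,\lambda,l_0$ and on constants in the stated hypotheses. They never depend on $n,k,\delta,\theta$ or the outliers. The values of $c$ and $C$ may change from line to line.

The key lemma says that a window long enough to contain a few extreme driving values rejects a wrong pair with probability bounded away from zero.

**LEMMA 5.3.** *There are constants $c_0,\rho_0,L_0$ with the following property. Let $L\ge L_0$ be an integer, let $0\le\rho\le\rho_0$ with $p(\rho)\ge1/L$, and let $W$ be an interval of $L-d$ sampling instants. Suppose that $a\in\mathcal A$ and that $D=D(\vartheta,a)$ satisfies $D>0$ and $c_0D\ge\rho$. Then, with probability at least $c_0$, $(\vartheta,a)$ does not fit $y^0$ on $W$ at level $1+c_0\min(D,1)$.*

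*Proof.* Let $i$ be the last point of $W$. Put $\zeta_j=\eta_{i-j}$ for $0\le j<L$, and $x_j=\phi_{i-j}^T(\theta-\vartheta)$ for $0\le j<L-d$. Suppose the pair fits at level $\sigma$. Multiplying the equation at time $i-j$ by $u_j$ and summing gives

$$|\langle u\alpha,\zeta\rangle+\langle u,x\rangle|\le\sigma\|ua\|_1\quad\text{whenever }\deg u<L-d. \tag{5.2}$$

We find a polynomial $u$ that violates (5.2).

*(i) Choice of constants.* Take $\rho_0\le1/2$. Let $F_+$ and $F_-$ be $F$ conditioned on $[1-\rho,1]$ and on $[-1,-1+\rho]$. Since $p(\rho)\ge1/L$, there is a probability law $F_0$ with

$$F=(1-2/L)F_0+(F_++F_-)/L .$$

We generate $\zeta$ by placing each index in a set $S$ independently with probability $2/L$. Coordinates in $S$ are drawn from $(F_++F_-)/2$, and the others from $F_0$. Let $\mu\in[-1,1]$ be the mean of $F_0$. For large $L_0$, the variance of $F_0$ is at least half that of $F$.

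Let $Y$ be an affine function of independent $F_0$ variables, with coefficient vector $w$, and put $H=|\mathbb EY|+\|w\|$. Then $\mathbb EY^2\ge cH^2$ and $\mathbb EY^4\le CH^4$. The Paley–Zygmund inequality gives $c_1\in(0,1/4]$, depending only on $F$, such that

$$\mathrm{Prob}\{|Y|\ge c_1(|\mathbb EY|+\|w\|)\}\ge c_1. \tag{5.3}$$

Next let $\mathcal W\subset\mathbb R^L$ be any affine space of dimension $d$, and let $\tau\ge0$. Consider the index sets $\{j:|w_j|\ge\tau\}$ for $w\in\mathcal W$. Each is a union of two sets $\{j:\pm w_j-\tau\ge0\}$, so their VC dimension is bounded in terms of $d$. By the $\varepsilon$-net theorem [13], there is $K>d$, depending only on $d$ and $l_0$, with this property: with probability at least $3/4$, a sample of $K$ independent uniform indices meets every such set of size at least $L/(2(l_0+d))$.

Set $\gamma=c_1/(4K)$ and take $t_0,R$ from Lemma 5.2. Changing the sign of $a$ if necessary, assume that $t:=\|a-\alpha\|\le\|a+\alpha\|$.

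*(ii) The case $t\ge t_0$.* By Lemma 5.1 and compactness, there are $\gamma_1\in(0,1/2)$ and a fixed finite family of polynomials such that every such $a$ has

$$\|ua\|_1<(1-2\gamma_1)\|u\alpha\|_1$$

for some $u$ in the family. Let $\ell$ exceed the degrees of all the products $u\alpha$, and take $L_0\ge\ell$.

With probability at least $p(\gamma_1)^\ell$, each $\zeta_j$ with $j<\ell$ has modulus at least $1-\gamma_1$, and all the terms $(u\alpha)_j\zeta_j$ agree in sign with $\langle u,x\rangle$. The left side of (5.2) is then at least $(1-\gamma_1)\|u\alpha\|_1>(1+\gamma_1)\|ua\|_1$. This settles the case if $c_0\le\min\{\gamma_1,p(\gamma_1)^\ell\}$.

*(iii) The case $t<t_0$: construction of $u$.* Obtain $\Delta$ from $\theta-\vartheta$ by adding $\mu(\alpha(1)-a(1))$ to the last coordinate. Put

$$x'_j=\phi_{i-j}^T\Delta=x_j+\mu(\alpha(1)-a(1)),\qquad \tau=\lambda\|\Delta\|/\|a\|_1 .$$

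Then $t+\tau\ge cD$.

Define $T:\mathbb R^L\to\mathbb R^{L-d}$ by $(Tw)_j=\sum_la_lw_{j+l}$. Its transpose $u\mapsto ua$ is injective. Hence $\mathcal W=\{w:Tw=x'\}$ is an affine space of dimension $d$.

By Assumption 5.1, any $l_0$ consecutive coordinates of $x'$ include one of modulus at least $\lambda\|\Delta\|$. For $w\in\mathcal W$, any $l_0+d$ consecutive coordinates therefore include one of modulus at least $\tau$. For large $L_0$, each set $\{j:|w_j|\ge\tau\}$ thus has at least $L/(2(l_0+d))$ elements.

Call a set of $K$ indices *good* if it meets all these sets and its points are more than $R+d$ apart. For large $L_0$, a sample of $K$ independent uniform indices has this spacing with probability at least $3/4$. So at least half of all $K$-element sets are good. Given $|S|=K$, the set $S$ is uniform, and $\mathrm{Prob}\{|S|=K\}\to e^{-2}2^K/K!$ as $L\to\infty$. Hence $S$ is good with probability at least $c$. Condition on a good $S$.

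If $\tau>0$, the projection of $\mathcal W$ to $\mathbb R^S$ misses the cube $(-\tau,\tau)^S$. Separation gives $f$, supported on $S$, with $\|f\|_1=1$ and $\langle f,w\rangle\ge\tau$ on $\mathcal W$. This forces $f\perp\ker T$. If $\tau=0$, then $x'=0$, and we take any $f\perp\ker T$ supported on $S$ with $\|f\|_1=1$. One exists because $K>d$.

In both cases there is a polynomial $u$ of degree less than $L-d$, not depending on the values $\zeta_j$, with

$$ua=f,\qquad\|f\|_1=1,\qquad\langle u,x'\rangle\ge\tau .$$

*(iv) The violation.* Put $q=u(\alpha-a)$, so that $u\alpha=f+q$ and $aq=(\alpha-a)f$. By the spacing of $S$,

$$\|a\|_1\|q\|\ge\|(\alpha-a)f\|=t\|f\|\ge t/\sqrt K. \tag{5.4}$$

If $f_j\ne0$, the spacing also shows that $z^{-j}q/f_j$ satisfies the hypothesis of Lemma 5.2. Thus $\mathrm{sgn}(f_j)q_j\ge-\gamma\|q\|$, and consequently

$$|f_j+q_j|\ge|f_j|+|q_j|-2\gamma\|q\| .$$

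The last inequality is trivial if $f_j=0$. Summing over $S$ gives

$$\sum_{j\in S}|f_j+q_j|\ge1+\|q_S\|_1-\tfrac{c_1}2\|q\|. \tag{5.5}$$

Let $Y=\sum_{j\notin S}q_j\zeta_j+\langle u,x\rangle$. Since $\sum_jq_j=u(1)(\alpha(1)-a(1))$, its conditional mean is

$$\langle u,x'\rangle-\mu\sum_{j\in S}q_j\ge\tau-\|q_S\|_1 .$$

By (5.3), with conditional probability at least $c_1$,

$$|Y|\ge c_1(\tau-\|q_S\|_1+\|q_{S^c}\|).$$

Given $Y$, with probability at least $2^{-K}$ all the terms $(f_j+q_j)\zeta_j$, $j\in S$, agree in sign with $Y$. On these two events, (5.5) shows that the left side of (5.2) is at least

$$\begin{aligned}(1-\rho)\sum_{j\in S}|f_j+q_j|+|Y|&\ge1-\rho+(\tfrac12-c_1)\|q_S\|_1+c_1\|q_{S^c}\|-\tfrac{c_1}2\|q\|+c_1\tau\\&\ge1-\rho+\tfrac{c_1}2\|q\|+c_1\tau\\&\ge1-\rho+c_2D\end{aligned}$$

for a constant $c_2$. The last line uses (5.4) and $t+\tau\ge cD$.

If $c_0\le c_2/3$, this exceeds $1+c_0D=(1+c_0D)\|ua\|_1$. The event has probability at least $c\,c_1 2^{-K}$, so a sufficiently small $c_0$ completes the proof. ∎

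The last lemma justifies the choice of order.

**LEMMA 5.4.** *If $\kappa$ is below a positive constant, then with probability at least $1-\delta/3$ we have $\hat d=d$ for every choice of at most $k$ outliers.*

*Proof.* Put $\xi_i=\sum_j\alpha_j(\eta_{i-j}-\mathbb E\eta_0)$. The subtracted mean can be absorbed in the intercept. Comparing with a set of $n-k$ clean samples in Step 1 gives $\|r\|\le\|\xi\|\le C\sqrt n$.

Let $G$ be the set of clean indices in $I$, so that $|G^c|\le2k$. Then $r_G=\xi_G+w$, where $w$ lies in the column space of the regressor matrix restricted to $G$. Let $P_G$ be the orthogonal projection onto this space. Expanding $\|r\|^2\le\|\xi\|^2$ gives

$$\|w\|^2+\|r_{G^c}\|^2\le\|\xi_{G^c}\|^2+2\|P_G\xi_G\|\,\|w\| .$$

Hence $\|r-\xi\|^2\le C(k+\|P_G\xi_G\|^2)$.

For a fixed unit vector $w'$, Hoeffding's inequality, applied to the $\eta_i$, gives

$$\mathrm{Prob}\{|\langle w',\xi\rangle|>x\}\le2\exp\big(-x^2/(2\|\alpha\|_1^2)\big).$$

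There are at most $(e/(2\kappa))^{2n\kappa}$ possible sets $G$, and each column space has an orthonormal basis of at most $m+1$ vectors. By a union bound, with probability at least $1-\delta/6$,

$$\|r-\xi\|^2\le Cn\kappa\log(e/\kappa)$$

for all choices of outliers.

Let $\Gamma_j=\mathbb E\xi_i\xi_{i+j}$. The sum $n^{-1}\sum_{i\le n-j}\xi_i\xi_{i+j}$ has mean within $C/n$ of $\Gamma_j$. Changing one $\eta_i$ changes it by at most $C/n$. By the bounded differences inequality [7], with probability at least $1-\delta/6$ it is within $C\sqrt\kappa$ of $\Gamma_j$ for all $j<n$. The Cauchy–Schwarz inequality now gives

$$\max_j|\hat\Gamma_j-\Gamma_j|\le C\sqrt{\kappa\log(e/\kappa)},$$

which is less than $\kappa^{1/4}$ for small $\kappa$. Since $\Gamma_j=0$ for $j>d$ and $\Gamma_d=\alpha_0\alpha_d\mathrm{Var}\,\eta_0\ne0$, the claim follows. ∎

We can now prove the main result.

**THEOREM 5.1.** *Consider the system (3.1)–(3.2) under Assumption 5.1, and the algorithm of Section 4.1.*

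*(a) There is a constant $C$ such that, if $\kappa\le1/C$, then with probability at least $1-\delta$, simultaneously for all choices of at most $k$ outliers,*

$$\hat d=d\quad\text{and}\quad D(\hat\theta,\hat a)\le C\,Q\Big(C\,\frac{k+\log(n/\delta)}n\Big).$$

*(b) Suppose also that the regressors are bounded, that $\alpha$ has no zeros on the unit circle, and that $p(\rho)\ge c_p\rho^\beta$ on $[0,1]$ for some $c_p,\beta>0$. Then the same statement holds with the bound*

$$D(\hat\theta,\hat a)\le C\Big(\frac{k+\log(1/\delta)}n\Big)^{1/\beta}.$$

*Proof.* For an integer $L>d$, put $B=\lfloor n/L\rfloor$ and

$$W_h=\{(h-1)L+d+1,\dots,hL\},\qquad h=1,\dots,B.$$

The clean data on these windows are independent. At most $2k$ windows contain an outlier or a point of the deleted set $J$. Therefore

$$(\hat\theta,\hat a)\text{ fits }y^0\text{ on all but at most }2k\text{ of the windows}. \tag{5.6}$$

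(a) Let $A$ be a large constant. Put $L=\lfloor1/(A\kappa)\rfloor$ and $\rho=Q(1/L)$. For small $\kappa$ we have $L\ge L_0$, $\rho\le Q(2A\kappa)\le\rho_0$ and $B\ge An\kappa/2$.

Let $\mathcal F$ be the set of pairs with $a\in\mathcal A$ and $D(\vartheta,a)>\rho/c_0$. Let $X_h(\vartheta,a)$ indicate that the pair does not fit $y^0$ on $W_h$. By Lemma 5.3, $\mathbb EX_h\ge c_0$ on $\mathcal F$.

We obtain uniformity by counting sign patterns, as in [12]. By Lemma 4.1, for each realization of the noise, the vector $(X_1,\dots,X_B)$ takes at most $n^C$ values as the pair varies. Symmetrization and the maximal inequality for finitely many Rademacher sums [7] give

$$\mathbb E\sup_{\mathcal F}\sum_h(\mathbb EX_h-X_h)\le2\sqrt{2BC\log n}.$$

The supremum is that of a jointly Borel function, so it is measurable after completion. Changing the data on one window changes it by at most $1$. By the bounded differences inequality, with probability at least $1-\delta/3$,

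$$\inf_{\mathcal F}\sum_hX_h\ge c_0B-C'\sqrt{Bn\kappa},$$

where $C'$ does not depend on $A$. For large $A$, the right side is at least $c_0B/2>2k$.

On this event and that of Lemma 5.4, we have $\hat a\in\mathcal A$, while (5.6) excludes $(\hat\theta,\hat a)$ from $\mathcal F$. Thus $D(\hat\theta,\hat a)\le Q(2A\kappa)/c_0$, with failure probability at most $2\delta/3$.

(b) Fix a small constant $\bar D\le1/2$. By the proof of (a), for small $\kappa$ we have $\hat d=d$ and $D(\hat\theta,\hat a)\le\bar D$, except with probability $2\delta/3$.

The two-sided inverse of $\alpha$ is summable. For small $\bar D$, a Neumann series gives $\|a^{-1}\|_1\le2\|\alpha^{-1}\|_1$ whenever $a$ is within $2\bar D$ of $\pm\alpha$.

Suppose that $(\vartheta',a')$ fits on $W$ with a sequence $e'$. Put $x_i=\phi_i^T(\vartheta'-\vartheta)$ on $W$ and $x_i=0$ elsewhere. For $a$ as above, the sequence

$$e=e'+a^{-1}\big((a'-a)e'+x\big)$$

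shows that $(\vartheta,a)$ fits on $W$ at level

$$1+C_1(\|\vartheta-\vartheta'\|+\|a-a'\|) \tag{5.7}$$

for a constant $C_1$.

Let $A$ be a new large constant, and put $D_j=2^j(A\kappa_*)^{1/\beta}$. For each $j\ge0$ with $D_j\le\bar D$, consider the shell of pairs with $a\in\mathcal A$ and $D_j<D\le2D_j$. It contains a net of radius $c_0D_j/C_1$, in the norm used in (5.7), with at most $C$ points.

Apply Lemma 5.3 with $\rho_j=c_0D_j$ and $L_j=\lceil1/(c_p\rho_j^\beta)\rceil$. Its hypotheses hold if $\bar D$ is small. For large $A$, the number of windows satisfies

$$B_j=\lfloor n/L_j\rfloor\ge cA2^{j\beta}\big(k+\log(1/\delta)\big),\qquad c_0B_j/2>2k .$$

By Hoeffding's inequality, a given net point fails to fit at level $1+c_0D_j$ on at least $c_0B_j/2$ windows, except with probability $\exp(-c_0^2B_j/2)$. The sum of these probabilities over all nets is at most

$$C\sum_{j\ge0}\delta^{cA2^{j\beta}}\le\delta/3$$

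for large $A$.

Outside this exceptional event, (5.7) shows that every pair in every shell fails to fit at level $1$ on more than $2k$ of the corresponding windows. By (5.6), $(\hat\theta,\hat a)$ lies in no shell. Hence $D(\hat\theta,\hat a)\le(A\kappa_*)^{1/\beta}$. ∎

**COROLLARY 5.1.** *Under Assumption 5.1, run the algorithm with $\delta=n^{-2}$. For any filter in (3.1), the following hold with probability one.*

1. *If $k=o(n)$, then $D(\hat\theta,\hat a)\to0$.*
2. *If also $p(\rho)\ge c_p\rho^\beta$ on $[0,1]$, then $D(\hat\theta,\hat a)=O\big(((k+\log n)/n)^{1/\beta}\big)$.*
3. *If $F$ has atoms at both $-1$ and $1$, and $k\le cn$ for a sufficiently small constant $c$, then $\hat\theta=\theta$ and $\hat a=\pm\alpha$ for all large $n$.*

*Proof.* Apply Theorem 5.1(a) and the Borel–Cantelli lemma. In case 2, $Q(x)\le(x/c_p)^{1/\beta}$ for small $x$. In case 3, $Q(x)=0$ for $x\le p(0)$. ∎

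We finish with a lower bound. It adapts the usual two-point argument of robust statistics (see, for example, [8]) by coupling the driving noise.

**THEOREM 5.2.** *Suppose that, for some $0<\beta\le1$ and all $x$, the laws of $\eta_0$ and $\eta_0+x$ are within total variation distance $C|x|^\beta$. Suppose also that the first component of $\phi_i$ equals $(\alpha\psi)_i$ for a bounded sequence $\psi$.*

*There is $c>0$ with the following property. Let $\kappa_*\le1$, $0<h\le c\kappa_*^{1/\beta}$ and $\theta'=\theta+(h,0,\dots,0)^T$. Consider any estimator, which may use $\alpha$ and $F$. For one of the parameters $\theta,\theta'$ and some randomized, noise dependent choice of at most $k$ outliers, its error in the first coordinate is at least $h/2$ with probability greater than $\delta$.*

*Proof.* Put $\pi_0=\kappa_*/(8(d+1)^2)$. For small $c$, maximal coupling gives independent pairs $(\eta_i,\eta_i')$, $1-d\le i\le n$, with both marginals $F$ and

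$$\mathrm{Prob}\{\eta_i\ne\eta_i'+h\psi_i\}\le\pi_0 .$$

Let $X$ count the indices at which equality fails. The clean records generated by $(\theta,\eta)$ and $(\theta',\eta')$ differ in at most $(d+1)X$ places. On the event $E=\{(d+1)X\le k\}$, use outliers to turn the second record into the first.

If $k\ge\log(1/\delta)$, then $(d+1)\mathbb EX\le n\kappa_*/8\le k/4$. Markov's inequality gives $\mathrm{Prob}(E)\ge3/4$. Otherwise,

$$\mathrm{Prob}(E)\ge(1-\pi_0)^{n+d}\ge e^{-n\kappa_*/4}\ge\sqrt\delta .$$

In both cases $\mathrm{Prob}(E)>2\delta$. On $E$ the estimator receives the same record under the two parameters, so it errs by at least $h/2$ under one of them. The two error probabilities therefore sum to more than $2\delta$. ∎

The condition on $\psi$ is automatic in the setting of Theorem 5.1(b), because $\alpha^{-1}$ is summable. The conditions on $F$ in the two theorems hold with $\beta=1$ for every density of bounded variation that is bounded away from zero near $\pm1$. For $0<\beta<1$, they hold for the density proportional to $(1-x^2)^{\beta-1}$. For these laws, Theorem 5.1(b) is optimal in $n$, $k$ and $\delta$ up to a constant factor.

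If $\alpha$ has zeros on the unit circle, Theorem 5.2 still applies when, for example, the first regressor is a sinusoid at a frequency where $\alpha$ does not vanish. For the same laws, Theorem 5.1(a) is then optimal in order whenever $k+\log(1/\delta)\ge\log n$.

Finally, taking $h$ fixed in Theorem 5.2 shows that, under its hypotheses, no estimator is consistent when $\limsup k/n>0$. The condition $k=o(n)$ in Corollary 5.1 therefore cannot be weakened in general.

## 6. Concluding remarks

Replacing the scalar noise bound in [2] by the Mahler measure of a filter makes the convergence exponent independent of the noise filter. As in [2], the only prior information used is the bound $k$.

Several questions remain. Our constants come from compactness arguments, and are neither explicit nor shown to be uniform in the filter. We do not claim optimality for $\beta>1$, which includes densities that vanish polynomially at the endpoints. We do not know whether the term $\log n$ in Theorem 5.1(a) can be removed for filters with zeros on the unit circle. Lastly, Theorem 4.1 gives polynomial time only for fixed orders and with a large exponent, so the algorithm of [2] is cheaper when $k$ is small.
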